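\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\iid}{\emph{i.i.d.}}

\title{On a sufficient condition for sublinear redundancy\\
over countable alphabets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The redundancy of a class of distributions is the number of extra bits, on
average, that an encoder must spend when it knows the class but not the
source. Over a countably infinite alphabet, finite redundancy for one sample
does not guarantee sublinear redundancy for $n$ independent samples. Hosseini
and Santhanam showed that sublinear growth does hold if the class has bounded
entropy and finite single letter redundancy, and if the contributions of low
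probability symbols to the entropy and to the redundancy both vanish uniformly
over the class.

We give a short, self-contained proof of their theorem. The encoder is a
P\'olya urn. The analysis divides one product of factorials by another, applies
the union bound, and splits a sum in two. Under the same hypotheses, it gives an
explicit bound on the redundancy of one sequential encoder at every
blocklength.
\end{abstract}

When the symbols of a source are words or other objects from an unbounded
supply, a sample of any length may keep turning up symbols not seen before. A
universal encoder then has to name the symbols that occur as well as learn how
often they occur. The \emph{redundancy} of a class $\cP$ measures the cost of
doing so, relative to an encoder that knows the source $p\in\cP$.

Hosseini and Santhanam~\cite{HS14} asked which single letter properties of a
class over $\N$ make the redundancy of length-$n$ \iid\ strings $o(n)$. They
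showed by example that finite single letter redundancy is not enough. Their
main theorem (Theorem~5 of the arXiv version) adds bounded entropy and two
conditions on the symbols of small probability, and concludes that the
redundancy is sublinear. Three lines of work bear on this theorem.

\paragraph{Patterns}
The proof in~\cite{HS14} describes a string by its pattern of repetitions and
the names of its new symbols. It relies on the $O(\sqrt n)$ bound on pattern
redundancy of Orlitsky, Santhanam and Zhang~\cite{OSZ04}, in a sequential form.
The redundancy is then expanded by the chain rule into two sums. Each is
controlled by a coupon collector estimate and an average over time.

\paragraph{Truncation and tail redundancy}
Boucheron, Garivier and Gassiat~\cite{BGG09} bound the worst case redundancy by
cutting the alphabet at a fixed integer and using finite alphabet estimates
below the cut. For the average case, Hosseini and Santhanam~\cite{HS18} later
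showed that the asymptotic per-symbol redundancy equals a single letter
quantity, the \emph{tail redundancy}. That result is stronger than the theorem
considered here, and we do not reprove it. Its development uses tightness of
the class and the construction of a distribution attaining the tail redundancy.
To recover the theorem of~\cite{HS14} from it, one must also pass from the low
probability symbols of each source to tails $\{x\ge m\}$ common to the class.

\paragraph{Urns and distinct symbols}
Our encoder is the urn of Blackwell and MacQueen~\cite{BM73}. Hutter
\cite[Proposition~1]{Hut13} bounds the regret of a closely related estimator on
individual strings by the cost of naming the distinct symbols plus terms
depending on their counts. Inequality~\eqref{eq:regret} below is a crude bound
of that kind, and the right side of~\eqref{eq:lower} is his formula~(4) with
$\beta=1$. Inequality~\eqref{eq:upper} is the basic estimate of the method of
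types~\cite{CT06}. Expected redundancy is bounded through the expected number
of distinct symbols in~\cite{FJOPS15}, and frequent and rare symbols are
treated separately in~\cite{BBG16}. Ryabko and Astola~\cite{RA05} obtain
vanishing per-symbol redundancy for each individual source on which a given
prefix code has finite mean length.

\medskip
The contribution of this paper is the observation that a crude bound for the
urn already gives the whole theorem of~\cite{HS14}. The urn pays at most
$\log n$ bits for each distinct symbol, beyond the cost of naming it. Only
$O(\sqrt n)$ symbols have probability of order $n^{-1/2}$ or more. For every
other symbol, $\log n$ is at most $2\log(1/p(x))$, and the hypothesis on the
entropy of such symbols absorbs the charge. The proof needs no pattern encoder,
finite alphabet redundancy bound, tightness or coupon collector estimate, and
it uses none of the results cited above.

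\section{Notation and background}

Logarithms are to base 2. Let $\cP$ be a class of distributions over $\N$, and
let $\cP^\infty$ be the corresponding class of \iid\ measures on $\N^\infty$.
We use the same letter $p$ for a distribution and its \iid\ measure, and write
$x^n$ for $x_1,\ldots,x_n$. Sums involving $p(x)$ run over the support of $p$.

\subsection{Redundancy}

The entropy and the relative entropy are
\[
H(p)=\sum_x p(x)\log\frac1{p(x)},\qquad
D(p\|q)=\sum_x p(x)\log\frac{p(x)}{q(x)}.
\]
For a probability measure $Q$ on $\N^\infty$, let
\[
D_n(p\|Q)=E_p\log\frac{p(X^n)}{Q(X^n)}.
\]
The \emph{length-$n$ redundancy} of the class is
\[
R_n(\cP^\infty)=\inf_Q\,\sup_{p\in\cP}D_n(p\|Q).
\]
The class is \emph{strongly compressible} if a single $Q$ satisfies
$\frac1n\sup_{p\in\cP}D_n(p\|Q)\to0$.

\subsection{The P\'olya urn}

Let $q$ be a distribution over $\N$. The \emph{urn with base $q$} is the
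probability measure $Q$ on $\N^\infty$ defined by
\begin{equation}
\label{eq:urn}
Q(X_i=x\mid x^{i-1})=\frac{q(x)+\#\{j<i:x_j=x\}}{i},\qquad i\ge1.
\end{equation}
The numerators sum over $x$ to $1+(i-1)=i$, so these are indeed conditional
distributions.

\section{Length-$n$ redundancy}

We first bound the redundancy of the urn against one source by a single letter
sum.

\begin{lemma}
\label{lm:urn}
Let $p$ and $q$ be distributions over $\N$, with $q$ positive on the support of
$p$, and let $Q$ be the urn with base $q$. For all $n\ge1$,
\[
D_n(p\|Q)\le\sum_x\min\{1,np(x)\}\,\log\frac{n}{q(x)}.
\]
\end{lemma}

\begin{proof}
Fix $x^n$ with $p(x^n)>0$. Let $S$ be the set of symbols in it, and let $n_x$
be the number of occurrences of $x\in S$. The denominators in~\eqref{eq:urn}
multiply to $n!$. The numerator is $q(x)$ at the first occurrence of $x$, and
at least $j$ at occurrence number $j+1$. Hence
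\begin{equation}
\label{eq:lower}
Q(x^n)\ge\frac1{n!}\prod_{x\in S}q(x)\,(n_x-1)!.
\end{equation}
The $n!/\prod_{x\in S}n_x!$ distinct rearrangements of $x^n$ are equally likely
under $p$, so
\begin{equation}
\label{eq:upper}
p(x^n)\le\frac1{n!}\prod_{x\in S}n_x!.
\end{equation}
Dividing~\eqref{eq:upper} by~\eqref{eq:lower} and using $n_x\le n$, we get
\begin{equation}
\label{eq:regret}
\log\frac{p(x^n)}{Q(x^n)}\le\sum_{x\in S}\log\frac{n}{q(x)}.
\end{equation}
The terms on the right are nonnegative, and by the union bound $x$ appears in
$X^n$ with probability at most $\min\{1,np(x)\}$. Taking expectations proves
the lemma.
\end{proof}

\subsection{Sufficient condition}

For $\delta>0$, let $T_{p,\delta}=\{x:0<p(x)<\delta\}$. The hypotheses below
are those of~\cite{HS14}. Two of them assert the existence of a distribution,
and we allow the two distributions to differ.

\begin{theorem}
\label{thm:main}
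Let $\cP$ be a class of distributions over $\N$. Suppose there are
distributions $q_0$ and $q_1$ over $\N$ such that
\[
H=\sup_{p\in\cP}H(p)<\infty,\qquad R=\sup_{p\in\cP}D(p\|q_0)<\infty,
\]
and such that
\[
h(\delta)=\sup_{p\in\cP}\sum_{x\in T_{p,\delta}}p(x)\log\frac1{p(x)}
\quad\text{and}\quad
r(\delta)=\sup_{p\in\cP}\sum_{x\in T_{p,\delta}}p(x)\log\frac{p(x)}{q_1(x)}
\]
both tend to $0$ as $\delta\to0$. Then
\[
\lim_{n\to\infty}\frac1nR_n(\cP^\infty)=0.
\]
More precisely, the urn $Q$ with base $q=(q_0+q_1)/2$ satisfies, for all
$n\ge1$ and with $\delta=1/\sqrt{2n}$,
\begin{equation}
\label{eq:rate}
\sup_{p\in\cP}D_n(p\|Q)\le
\sqrt{2n}\,\bigl(\log(2n)+H+R\bigr)+n\bigl(3h(\delta)+r(\delta)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Fix $p\in\cP$. Since $R<\infty$, the base $q$ is positive on the support of
$p$, and Lemma~\ref{lm:urn} applies. We split its sum at $p(x)=\delta$.

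If $p(x)\ge\delta$, then $\min\{1,np(x)\}\le p(x)/\delta$ and
$n/q(x)\le2n/q_0(x)$. These symbols contribute at most
\[
\frac1\delta\sum_xp(x)\log\frac{2n}{q_0(x)}
=\sqrt{2n}\,\bigl(\log(2n)+H(p)+D(p\|q_0)\bigr),
\]
where we extended the sum to all $x$ because its terms are nonnegative.

If $x\in T_{p,\delta}$, then $2n<1/p(x)^2$, so
$n/q(x)\le 2n/q_1(x)\le1/(p(x)^2q_1(x))$. These symbols contribute at most
\[
n\sum_{x\in T_{p,\delta}}p(x)
\left(3\log\frac1{p(x)}+\log\frac{p(x)}{q_1(x)}\right)
\le n\bigl(3h(\delta)+r(\delta)\bigr).
\]
Adding the two bounds gives~\eqref{eq:rate}. Its right side is $o(n)$ because
$\delta\to0$ as $n\to\infty$, and $R_n(\cP^\infty)\ge0$. The theorem follows.
\end{proof}

We close with two comments on Theorem~\ref{thm:main}. First, the threshold
$\delta$ appears only in the analysis. The encoder depends on neither $\delta$
nor $n$, so a class satisfying the hypotheses is strongly compressible, and the
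sequential rule~\eqref{eq:urn} achieves this.

Second, the hypothesis $H<\infty$ is kept only to match~\cite{HS14}. Symbols
with $p(x)\ge\delta$ contribute at most $\log(1/\delta)$ to the entropy, so
$H\le\log(1/\delta)+h(\delta)$ for every $0<\delta\le1$, and this is finite
for small $\delta$. The condition $h(\delta)\to0$, on the other hand, is what
pays for the $\log n$ bits charged to each rare symbol. It is not necessary for
sublinear redundancy, as an example in~\cite{HS14} shows. A condition that is
both necessary and sufficient is given in~\cite{HS18}.

\begin{thebibliography}{10}

\bibitem{HS14}
M.~Hosseini and N.~Santhanam.
\newblock On redundancy of memoryless sources over countable alphabets.
\newblock arXiv:1404.0062, 2014.
\newblock See also the journal version, {\em Entropy}, 16(7), 2014,
  doi:10.3390/e16074168.

\bibitem{OSZ04}
A.~Orlitsky, N.P. Santhanam, and J.~Zhang.
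\newblock Universal compression of memoryless sources over unknown alphabets.
\newblock {\em IEEE Transactions on Information Theory}, 50(7):1469--1481,
  2004.

\bibitem{BGG09}
S.~Boucheron, A.~Garivier, and E.~Gassiat.
\newblock Coding on countably infinite alphabets.
\newblock {\em IEEE Transactions on Information Theory}, 55(1):358--373, 2009.
\newblock arXiv:0801.2456.

\bibitem{HS18}
M.~Hosseini and N.~Santhanam.
\newblock Tail redundancy and its characterization of compression of memoryless
  sources.
\newblock arXiv:1809.07005, 2018.

\bibitem{BM73}
D.~Blackwell and J.B. MacQueen.
\newblock Ferguson distributions via {P}\'olya urn schemes.
\newblock {\em The Annals of Statistics}, 1(2):353--355, 1973.

\bibitem{Hut13}
M.~Hutter.
\newblock Sparse adaptive {D}irichlet-multinomial-like processes.
\newblock arXiv:1305.3671, 2013.

\bibitem{CT06}
T.M. Cover and J.A. Thomas.
\newblock {\em Elements of Information Theory}, chapter~11.
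\newblock Wiley, 2nd edition, 2006.

\bibitem{FJOPS15}
M.~Falahatgar, A.~Jafarpour, A.~Orlitsky, V.~Pichapati, and A.T. Suresh.
\newblock Universal compression of power-law distributions.
\newblock arXiv:1504.08070, 2015.

\bibitem{BBG16}
A.~Ben-Hamou, S.~Boucheron, and E.~Gassiat.
\newblock Pattern coding meets censoring: (almost) adaptive coding on countable
  alphabets.
\newblock arXiv:1608.08367, 2016.

\bibitem{RA05}
B.~Ryabko and J.~Astola.
\newblock Prediction of large alphabet processes and its application to
  adaptive source coding.
\newblock arXiv:cs/0504079, 2005.

\end{thebibliography}
\end{document}
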